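\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\nbrs}{\mathcal{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\subj}{\textnormal{subj. to}}

\begin{document}

\title{Constraint Coupled Distributed Optimization:\\
a Direct Comparison Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
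\maketitle

\begin{abstract}
In this paper we give a short proof of the convergence theorem for the
Relaxation and Successive Distributed Decomposition algorithm of Notarnicola
and Notarstefano. The theorem states that agents sharing a convex coupling
constraint asymptotically attain the optimal cost, and that the limit points of
their iterates are optimal, with no averaging. Existing proofs transform the
problem into an equivalent one and then appeal to the convergence theory of
subgradient methods. We work instead with the local costs that the agents
compute. One inequality, read off from the local multipliers, compares the
current cost first with the optimal cost and then with the previous cost.
Squaring the second estimate and summing gives the limit. Hypotheses and
conclusions are unchanged, and the only result quoted from optimization theory
is strong duality under Slater's condition. As an application, we recover the
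known almost sure convergence over random graphs without martingale theory.
\end{abstract}

\section{Introduction}

In \emph{constraint-coupled} optimization each agent of a network owns a
decision variable, a cost and a constraint set, while a common inequality, such
as a resource budget, ties all the variables together. A natural strategy is to
solve the dual problem by a consensus-based method, see,
e.g.,~\cite{simonetto,falsone}. When the costs are merely convex, these schemes
need running averages to produce a primal solution.

In~\cite{rsdd} Notarnicola and Notarstefano introduce the Relaxation and
Successive Distributed Decomposition (RSDD) algorithm and prove that it needs no
such averages; a tutorial account is given in~\cite[Section~3.4.3]{tutorial}.
Their proof restricts the dual problem, distributes it over the graph and
dualizes it again. A minimax theorem then identifies RSDD with a subgradient
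method on the second dual, and an exact penalty theorem leads back to the
original problem.

The most direct analysis known to us, and the closest to this paper, is due to
Camisa, Farina, Notarnicola and Notarstefano~\cite{dpd}. There the second dual
is replaced by the master problem of a primal decomposition, and random graphs
are allowed. That analysis still passes through a chain of equivalent problems
and a convergence theorem for subgradient methods. In~\cite{unknown} it is
adapted to costs that are learned online. Related allocation schemes are
studied, under different hypotheses, in~\cite{liu} for linear coupling
constraints and in~\cite{kim} for strongly convex costs over directed graphs.

The contribution of this paper is a proof of the main theorem of~\cite{rsdd}
that (i) introduces no auxiliary optimization problem or value function, (ii)
invokes no minimax, exact penalty or subgradient convergence theorem, and (iii)
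does not need the auxiliary variables of the algorithm to converge. The leading
observation is that the local multipliers compare the current local solutions
with \emph{any} locally feasible choice. Comparison with an optimal solution
shows that the cost error, weighted by the step-size, is summable. Comparison
with the previous iterate shows that the error can only increase slowly. These
two scalar facts force it to vanish.

The individual estimates are classical, and we claim only the resulting proof.
Lemma~\ref{lem:lower} is the usual estimate behind exact penalties.
Lemma~\ref{lem:comparison} is the sensitivity inequality for
multipliers~\cite[Section~5.4.4]{nlp}, also used in~\cite{dpd}, written for
feasible points. Lemma~\ref{lem:flow} is an explicit counterpart
of~\cite[Lemma~IV.1]{dpd}, and~\eqref{eq:distance} is the standard distance
recursion of subgradient methods~\cite[Section~3.2]{coa}. The idea that weighted
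summability and slow variation imply convergence is taken from Alber, Iusem and
Solodov~\cite{ais}; see~\cite{mairal} for its use in a stochastic setting. All
these steps are proved below.

In Section~\ref{sec:setup} we recall the problem, the algorithm and the theorem.
Section~\ref{sec:analysis} contains the proof and a comparison with the earlier
ones. In Section~\ref{sec:random} we apply the same argument to random networks.

\section{Distributed Set-up and Optimization Algorithm}
\label{sec:setup}

In this section we fix the notation, check that the algorithm is well posed and
state the result.

\subsection{Constraint-Coupled Set-up}

Given $X_i\subseteq\real^{n_i}$, $f_i:\real^{n_i}\to\real$ and
$\bg_i:\real^{n_i}\to\real^S$, $i\in\{1,\ldots,N\}$, write
$\bx=(\bx_1,\ldots,\bx_N)$ and $X=X_1\times\cdots\times X_N$. The problem of
interest is
\begin{equation}\label{eq:problem}
  \min_{\bx\in X}\; f(\bx)\triangleq\sum_{i=1}^N f_i(\bx_i)
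  \qquad\subj\quad \bg(\bx)\triangleq\sum_{i=1}^N\bg_i(\bx_i)\preceq\0 .
\end{equation}
Vector inequalities are component-wise, $\1$ is the vector of ones and
$\|\cdot\|$ is the Euclidean norm.

\begin{assumption}\label{ass:convex}
The sets $X_i$ are nonempty, convex and compact. The functions $f_i$ and all
components of the functions $\bg_i$ are convex (hence continuous).
\end{assumption}

\begin{assumption}\label{ass:slater}
Some $\bar\bx$, with each $\bar\bx_i$ in the relative interior of $X_i$,
satisfies $\bg(\bar\bx)\prec\0$.
\end{assumption}

We use the strong duality theorem~\cite[Proposition~5.3.1]{nlp} in the following
form. \emph{Let $F$ and the components of $G$ be real convex functions on a
convex set $Z$, let $G(\bar z)\prec\0$ for some $\bar z\in Z$, and let
$F^\star=\inf\{F(z)\mid z\in Z,\ G(z)\preceq\0\}$ be finite. Then the dual
problem $\max_{\bmu\succeq\0}\inf_{z\in Z}\big(F(z)+\bmu^\top G(z)\big)$ has an
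optimal solution and its value is $F^\star$.}

By compactness, problem~\eqref{eq:problem} has an optimal solution $\bx^\star$,
whose cost we denote by $f^\star$. By strong duality, its dual has optimal
solutions, and any such solution $\bmu^\star\succeq\0$ satisfies
\begin{equation}\label{eq:global}
  f^\star\le f(\bx)+(\bmu^\star)^\top\bg(\bx)\qquad\text{for all }\bx\in X.
\end{equation}

The agents are the nodes of a connected undirected graph. Its edge set $\EE$
contains both orientations $(i,j)$ and $(j,i)$ of each link, and $\nbrs_i$ is the
set of neighbors of $i$. We call \emph{flow} a stacked vector
$\bL=(\bl_{ij})_{(i,j)\in\EE}$ with $\bl_{ij}\in\real^S$. Its net outflow at node
$i$ is the linear function
\[
  \by_i(\bL)\triangleq\sum_{j\in\nbrs_i}(\bl_{ij}-\bl_{ji}).
\]
Collecting the coefficient of each $\bl_{ij}$ gives, for all
$\bv_1,\ldots,\bv_N\in\real^S$,
\begin{equation}\label{eq:parts}
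  \sum_{i=1}^N\bv_i^\top\by_i(\bL)=\sum_{(i,j)\in\EE}(\bv_i-\bv_j)^\top\bl_{ij}.
\end{equation}
Taking all the $\bv_i$ equal shows that $\sum_i\by_i(\bL)=\0$.

\subsection{Relaxation and Successive Distributed Decomposition}

The algorithm of~\cite{rsdd} uses a penalty $M>0$, step-sizes $\gamma^t$ and an
arbitrary initial flow $\bL^0$.

\medskip
\noindent\textbf{Distributed Algorithm RSDD} (node $i$, iteration $t\ge0$)
\begin{itemize}
\item \textbf{Compute}, after receiving $\bl_{ji}^t$ from each $j\in\nbrs_i$,
any primal-dual optimal pair $\big((\bx_i^t,\rho_i^t),\bmu_i^t\big)$ of
\begin{equation}\label{eq:local}
  \min_{\bx_i\in X_i,\ \rho_i\ge0}\; f_i(\bx_i)+M\rho_i
  \qquad\subj\quad\bg_i(\bx_i)+\by_i(\bL^t)\preceq\rho_i\1 .
\end{equation}
\item \textbf{Update}, after receiving $\bmu_j^t$ from each $j\in\nbrs_i$,
\begin{equation}\label{eq:update}
  \bl_{ij}^{t+1}=\bl_{ij}^t-\gamma^t(\bmu_i^t-\bmu_j^t),\qquad j\in\nbrs_i .
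\end{equation}
\end{itemize}

\noindent
In~\cite{rsdd} the pair computed from $\bL^t$ carries the index $t+1$; the shift
does not affect limits.

Problem~\eqref{eq:local} has a solution, since eliminating $\rho_i$ leaves a
continuous function on the compact set $X_i$. Its inequality constraint holds
strictly for large $\rho_i$. Hence, by strong duality, a primal-dual optimal
pair exists, and every such pair satisfies $\bmu_i^t\succeq\0$ and
\begin{equation}\label{eq:multiplier}
  f_i(\bx_i^t)+M\rho_i^t\le f_i(\bx_i)+M\rho_i
  +(\bmu_i^t)^\top\big(\bg_i(\bx_i)+\by_i(\bL^t)-\rho_i\1\big)
\end{equation}
for all $\bx_i\in X_i$ and $\rho_i\ge0$.

\begin{assumption}\label{ass:step}
The step-sizes are nonnegative, with $\sum_t\gamma^t=\infty$ and
$\sum_t(\gamma^t)^2<\infty$.
\end{assumption}

The following is the main result of~\cite{rsdd}, where it appears as
Theorem~II.6.

\begin{theorem}\label{thm:main}
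Under Assumptions~\ref{ass:convex}, \ref{ass:slater} and~\ref{ass:step}, suppose
that $M>\|\bmu^\star\|_1$ for a dual optimal solution $\bmu^\star$
of~\eqref{eq:problem}. Then, for every initial flow and every choice of the local
primal-dual pairs,
\begin{enumerate}
\item[(i)] $\sum_{i=1}^N\big(f_i(\bx_i^t)+M\rho_i^t\big)\to f^\star$ as
$t\to\infty$;
\item[(ii)] each limit point of $\bx^t=(\bx_1^t,\ldots,\bx_N^t)$ is feasible and
optimal for~\eqref{eq:problem}.
\end{enumerate}
\end{theorem}

We prove it in Section~\ref{subsec:proof}. Since $X$ is compact, (ii) also shows
that each limit point of a single sequence $\{\bx_i^t\}$ is the $i$-th block of
an optimal solution.

\section{Algorithm Analysis: Convergence Proof}
\label{sec:analysis}

In this section we study the total violation, the cost error and the update
direction, namely
\[
  r^t\triangleq\sum_{i=1}^N\rho_i^t,\qquad
  e^t\triangleq f(\bx^t)+Mr^t-f^\star,\qquad
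  \bd^t\triangleq(\bmu_i^t-\bmu_j^t)_{(i,j)\in\EE}.
\]
In this notation~\eqref{eq:update} reads $\bL^{t+1}=\bL^t-\gamma^t\bd^t$, and
statement~(i) reads $e^t\to0$. The hypotheses of Theorem~\ref{thm:main} are in
force throughout.

\subsection{Preparatory Results}

We first bound the error from below.

\begin{lemma}\label{lem:lower}
For all $t$, $\bg(\bx^t)\preceq r^t\1$ and
$e^t\ge(M-\|\bmu^\star\|_1)\,r^t\ge0$.
\end{lemma}
\begin{proof}
Adding the constraints in~\eqref{eq:local} and using $\sum_i\by_i(\bL^t)=\0$
gives the first claim. Then~\eqref{eq:global} yields
$f^\star\le f(\bx^t)+\|\bmu^\star\|_1r^t$, which gives the second.
\end{proof}

Next we bound it from above. We say that $(\bx_i,\rho_i)_{i=1}^N$ is
\emph{feasible for a flow} $\bL$ if $\bx_i\in X_i$, $\rho_i\ge0$ and
$\bg_i(\bx_i)+\by_i(\bL)\preceq\rho_i\1$ for all $i$.

\begin{lemma}[Comparison]\label{lem:comparison}
For all $t$, $\|\bd^t\|^2\le C\triangleq4M^2|\EE|$. Moreover, if
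$(\bx_i,\rho_i)_{i=1}^N$ is feasible for $\bL$, then
\begin{equation}\label{eq:comparison}
  e^t\le\Big(f(\bx)+M\sum_{i=1}^N\rho_i-f^\star\Big)+(\bd^t)^\top(\bL^t-\bL).
\end{equation}
\end{lemma}
\begin{proof}
Letting $\rho_i\to\infty$ in~\eqref{eq:multiplier} forces
$\1^\top\bmu_i^t\le M$. Since $\bmu_i^t\succeq\0$, we get $\|\bmu_i^t\|\le M$, so
each block of $\bd^t$ has norm at most $2M$. For a point feasible for $\bL$ we
have $\bg_i(\bx_i)-\rho_i\1\preceq-\by_i(\bL)$, so the last term
of~\eqref{eq:multiplier} is at most $(\bmu_i^t)^\top\by_i(\bL^t-\bL)$. Summing
over $i$ and using~\eqref{eq:parts} gives~\eqref{eq:comparison}.
\end{proof}

Connectivity enters only to make $\bx^\star$ available for comparison.

\begin{lemma}\label{lem:flow}
The point $(\bx_i^\star,0)_{i=1}^N$ is feasible for some flow $\bL^\star$.
\end{lemma}
\begin{proof}
Start from the zero flow. For each $i\ne1$, choose a path from node $1$ to node
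$i$ and add $\bg_i(\bx_i^\star)$ on each of its oriented edges. This adds
$\bg_i(\bx_i^\star)$ to $\by_1$, subtracts it from $\by_i$ and changes no other
outflow. For the resulting flow, $\bg_i(\bx_i^\star)+\by_i(\bL^\star)$ equals
$\0$ if $i\ne1$, and equals $\bg(\bx^\star)\preceq\0$ if $i=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{subsec:proof}

First, we compare with the optimum. Lemmas~\ref{lem:comparison}
and~\ref{lem:flow} give $e^t\le(\bd^t)^\top(\bL^t-\bL^\star)$. Expanding the
square of $\bL^t-\bL^\star-\gamma^t\bd^t$, we obtain
\begin{equation}\label{eq:distance}
  \|\bL^{t+1}-\bL^\star\|^2\le\|\bL^t-\bL^\star\|^2-2\gamma^te^t+C(\gamma^t)^2 .
\end{equation}
Since $e^t\ge0$ by Lemma~\ref{lem:lower}, and $\sum_t(\gamma^t)^2<\infty$,
summing over $t$ yields
\begin{equation}\label{eq:summable}
  \sum_{t=0}^\infty\gamma^te^t<\infty .
\end{equation}

Second, we compare with the previous iterate. The point
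$(\bx_i^t,\rho_i^t)_{i=1}^N$ is feasible for $\bL^t$, so
Lemma~\ref{lem:comparison} at time $t+1$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:slow}
  0\le e^{t+1}\le e^t+(\bd^{t+1})^\top(\bL^{t+1}-\bL^t)\le e^t+C\gamma^t .
\end{equation}

Third, we square~\eqref{eq:slow} and sum from an arbitrary time $s$ onwards:
\begin{equation}\label{eq:square}
  \limsup_{t\to\infty}\,(e^t)^2\le(e^s)^2
  +\sum_{k=s}^\infty\Big(2C\gamma^ke^k+C^2(\gamma^k)^2\Big).
\end{equation}
By~\eqref{eq:summable} and Assumption~\ref{ass:step}, the sum is the tail of a
convergent series. Also, $\liminf_s e^s=0$, by~\eqref{eq:summable} and
$\sum_t\gamma^t=\infty$. The right-hand side of~\eqref{eq:square} can therefore be
made arbitrarily small. Hence $e^t\to0$, which is statement~(i).

Finally, Lemma~\ref{lem:lower} and $M>\|\bmu^\star\|_1$ give $r^t\to0$, and thus
$f(\bx^t)\to f^\star$. Let $\hat\bx$ be a limit point of $\{\bx^t\}$. It lies in
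the closed set $X$. By continuity, $f(\hat\bx)=f^\star$ and, since
$\bg(\bx^t)\preceq r^t\1$, also $\bg(\hat\bx)\preceq\0$. This is
statement~(ii).\hfill$\square$

\subsection{Discussion on the Steps That Are Avoided}

The proof in~\cite{rsdd} goes through nine intermediate statements. Besides
strong duality under Slater's condition, it quotes a duality theorem for linear
constraints, a formula for the subgradients of a dual function, a minimax
theorem, an exact penalty theorem and the convergence theorem for the subgradient
method. The proof in~\cite{dpd} dispenses with the second dual. Even on a fixed
graph, however, it links~\eqref{eq:problem} to a relaxed problem, that problem to
a master problem, and the master problem to an unconstrained one (see
Lemmas~II.7, II.8 and~IV.1 there). It then identifies subgradients of the local
value functions and applies a convergence theorem (Theorem~III.2 there).

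Two parts of this work become unnecessary here. The first is the equivalence of
the auxiliary problems: we never describe their solution sets, and use only one
flow for which $\bx^\star$ is feasible. The second is the limit argument inside
the subgradient theorem. Starting from~\eqref{eq:distance}, its usual proof shows
that $\{\bL^t\}$ is bounded, extracts a limit point and proves it optimal,
re-centers the recursion there to obtain convergence of the whole sequence, and
returns to the cost by continuity of the value function. The two
lines~\eqref{eq:slow} and~\eqref{eq:square} replace all of this. In exchange, we
do not obtain convergence of $\{\bL^t\}$, which is a by-product of the proof
in~\cite{rsdd} but is not part of the theorem.

\section{Application to Random Time-Varying Networks}
\label{sec:random}

In this section we show that the same proof gives the main convergence theorem
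of~\cite{dpd}, so its brevity does not come from keeping the graph fixed.

\subsection{Network Model}

Let $\nu_{ij}^t=\nu_{ji}^t\in\{0,1\}$ indicate whether the link between $i$ and
$j$ is active at time $t$, and replace~\eqref{eq:update} by
\begin{equation}\label{eq:random}
  \bl_{ij}^{t+1}=\bl_{ij}^t-\gamma^t\nu_{ij}^t(\bmu_i^t-\bmu_j^t).
\end{equation}
The initial flow is deterministic and the local pairs are selected measurably.
Each $\nu_{ij}^t$ has mean $\sigma_{ij}>0$ and is independent of
$(\bL^t,\bmu_1^t,\ldots,\bmu_N^t)$.

The allocations $\ba_i^t=-\by_i(\bL^t)$ then satisfy
$\ba_i^{t+1}=\ba_i^t+2\gamma^t\sum_{j\in\nbrs_i}\nu_{ij}^t(\bmu_i^t-\bmu_j^t)$,
which is the algorithm of~\cite{dpd} with step-size $2\gamma^t$. Every
initialization with $\sum_i\ba_i^0=\0$ arises in this way: use $\ba_i^0$ in place
of $\bg_i(\bx_i^\star)$ in the construction of Lemma~\ref{lem:flow}.

\subsection{Almost Sure Convergence}

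\begin{corollary}[{cf.~\cite[Theorem~II.5]{dpd}}]
Under the hypotheses of Theorem~\ref{thm:main} and the network model above,
statements (i) and (ii) hold almost surely.
\end{corollary}
\begin{proof}
The three lemmas do not use the update rule, and~\eqref{eq:slow} uses it only
through $\|\bL^{t+1}-\bL^t\|\le\gamma^t\sqrt C$. They therefore hold on every
sample path, and it suffices to prove~\eqref{eq:summable} almost surely. Let
$V^t=\sum_{(i,j)\in\EE}\|\bl_{ij}^t-\bl_{ij}^\star\|^2/\sigma_{ij}$ and
$\bd_{ij}^t=\bmu_i^t-\bmu_j^t$. By~\eqref{eq:random},
\[
  V^{t+1}=V^t+\sum_{(i,j)\in\EE}\frac{\nu_{ij}^t}{\sigma_{ij}}
  \Big((\gamma^t)^2\|\bd_{ij}^t\|^2
  -2\gamma^t(\bd_{ij}^t)^\top(\bl_{ij}^t-\bl_{ij}^\star)\Big).
\]
For fixed $t$ all these variables are bounded. Taking expectations, and using
independence and $0\le e^t\le(\bd^t)^\top(\bL^t-\bL^\star)$, we get
\[
  \Ex[V^{t+1}]\le\Ex[V^t]-2\gamma^t\,\Ex[e^t]+C(\gamma^t)^2 .
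\]
Summation and monotone convergence give $\Ex\big[\sum_t\gamma^te^t\big]<\infty$,
so~\eqref{eq:summable} holds almost surely.
\end{proof}

\section{Conclusions}

In this paper we have proved cost convergence and primal recovery for RSDD, under
the original hypotheses, directly from the inequalities satisfied by the global
and local multipliers. The current iterate is compared once with an optimal
solution and once with its predecessor, and the rest is a computation on a scalar
sequence. Taking an expectation in the first comparison extends the proof to
randomly activated links.

\begin{thebibliography}{12}

\bibitem{simonetto}
A.~Simonetto and H.~Jamali-Rad, ``Primal recovery from consensus-based dual
decomposition for distributed convex optimization,'' \emph{J. Optim. Theory
Appl.}, vol.~168, pp.~172--197, 2016.

\bibitem{falsone}
A.~Falsone, K.~Margellos, S.~Garatti, and M.~Prandini, ``Dual decomposition for
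multi-agent distributed optimization with coupling constraints,''
\emph{Automatica}, vol.~84, pp.~149--158, 2017.

\bibitem{rsdd}
I.~Notarnicola and G.~Notarstefano, ``Constraint coupled distributed
optimization: a relaxation and duality approach,'' arXiv:1711.09221, 2017.

\bibitem{tutorial}
G.~Notarstefano, I.~Notarnicola, and A.~Camisa, ``Distributed optimization for
smart cyber-physical networks,'' arXiv:1906.10760, 2019.

\bibitem{dpd}
A.~Camisa, F.~Farina, I.~Notarnicola, and G.~Notarstefano, ``Distributed
constraint-coupled optimization via primal decomposition over random
time-varying graphs,'' \emph{Automatica}, vol.~131, 2021. Statement numbers
refer to arXiv:2010.14489.

\bibitem{unknown}
A.~Camisa, A.~Benevento, and G.~Notarstefano, ``Constraint-coupled optimization
with unknown costs: a distributed primal decomposition approach,''
arXiv:2104.06341, 2021.

\bibitem{liu}
C.~Liu, X.~Tan, X.~Wu, D.~V. Dimarogonas, and K.~H. Johansson, ``Achieving
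violation-free distributed optimization under coupling constraints,''
arXiv:2404.07609, 2024.

\bibitem{kim}
Y.-U. Kim and H.-S. Ahn, ``Distributed optimization with coupled constraints
over time-varying digraph,'' arXiv:2604.10422, 2026.

\bibitem{nlp}
D.~P. Bertsekas, \emph{Nonlinear Programming}, 2nd~ed. Athena Scientific, 1999.

\bibitem{coa}
D.~P. Bertsekas, \emph{Convex Optimization Algorithms}. Athena Scientific, 2015.

\bibitem{ais}
Ya.~I. Alber, A.~N. Iusem, and M.~V. Solodov, ``On the projected subgradient
method for nonsmooth convex optimization in a Hilbert space,''
\emph{Math. Program.}, vol.~81, pp.~23--35, 1998.

\bibitem{mairal}
J.~Mairal, ``Stochastic majorization-minimization algorithms for large-scale
optimization,'' in \emph{Advances in Neural Information Processing Systems},
vol.~26, 2013.

\end{thebibliography}

\end{document}
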